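# THE SET OF ISOLATED EFFICIENT SOLUTIONS AND ITS STRONG KKT MULTIPLIERS IN LIPSCHITZ MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the set of local isolated efficient solutions of a problem with $p\ge2$ locally Lipschitz objectives, locally Lipschitz inequality constraints, $C^1$ equality constraints and a closed set constraint. At $\mathcal H^{p-1}$-almost every point of this set, one positive weight vector extends to a strong Karush-Kuhn-Tucker multiplier for every choice of bounded upper semi-regular convexificators that satisfies the Mangasarian-Fromovitz condition on the constraints. If the set constraint is Clarke regular there, each such choice can be reduced so that the weight is unique and the generalized Mangasarian-Fromovitz condition, which involves the objectives, holds. We also determine which subsets of $\mathbb R^n$ occur as sets of local isolated efficient solutions: exactly if $p=2$ or $p>n$, and up to $\mathcal H^{p-1}$-null sets otherwise.

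*AMS 2020 Subject Classification:* 90C29, 90C46, 49J52, 28A75.

*Key words:* isolated efficiency, proper efficiency, strong KKT multipliers, convexificator, constraint qualification, rectifiable set.

## 1. INTRODUCTION

A Karush-Kuhn-Tucker (KKT) multiplier of a multiobjective problem is called strong if it gives every objective a positive weight. Ansari Ardali and Nobakhtian [1] showed that the strong multipliers form a nonempty bounded set at isolated and at properly efficient solutions. They work with upper semi-regular convexificators [7, 11] and assume a condition (CQ2), which requires that any $p-1$ of the $p$ objectives can be decreased together in a strictly feasible direction.

Bounded multiplier sets for convexificators had been studied by Li and Zhang [13]. Optimality conditions for isolated and proper efficiency were given by Ginchev, Guerraggio and Rocca [10] and by Chuong [5]. For smooth data, Stein and Volk [17] found weakest constraint qualifications for these solution concepts. All these results concern one given solution.

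The solution set as a whole has been studied mainly for smooth data, where under regularity assumptions Pareto sets are built from manifolds of dimension at most $p-1$; see [9, 14]. This theory says little about isolated efficiency, since a differentiable unconstrained problem with $p\le n$ has no isolated efficient solution. For one objective, the strict local minimizers form a countable set, and on the line every countable set occurs; see [12].

We ask two questions. *Which sets are sets of local isolated efficient solutions? At a typical point of such a set, how do the multipliers and (CQ2) depend on the choice of convexificators?* We have not found either question in the literature.

Theorem 3.3 answers the second question. Almost every isolated efficient solution is properly efficient to first order, with a unique weight vector. This weight serves for all convexificators that satisfy the ordinary Mangasarian-Fromovitz condition. If the set constraint is Clarke regular, (CQ2) follows from that condition after an explicit reduction of the convexificators. With the Clarke, Mordukhovich or Michel-Penot subdifferential, both (CQ2) and uniqueness of the weight can fail at every solution.

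Theorem 3.10 concerns the first question. The solution set is always a countable union of compact sets that embed bi-Lipschitzly in $\mathbb R^{p-1}$. This is elementary, and the work lies in the converse. We prove it for $p=2$, for $p>n$, and for sets covered by countably many $C^1$ submanifolds of dimension $p-1$. These sets may be dense, so infinitely many modifications of the objectives must be made under one Lipschitz bound. We do this by folding, using a theorem of Brehm [4]. Bate and Takáč [2] have a related result: typical $1$-Lipschitz maps are infinitesimally isometric almost everywhere on a rectifiable set. Here we need control at every point.

Section 2 fixes notation and quotes the tools. Section 3 contains the two theorems and examples.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $\sigma_A$ for the support function of $A$, and $\mathcal H^d$ for Hausdorff measure. The contingent cone, Clarke tangent cone and Clarke normal cone [6] are $T^B$, $T^c$ and $N^c$. A set is Clarke regular at a point if $T^B=T^c$ there.

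Throughout, $p\ge2$ and $d=p-1$. We consider
$$(P)\qquad \min f(x)=(f_1(x),\dots,f_p(x)),\qquad x\in\mathbb S=\{x\in C: g_i(x)\le0\ (i\le m),\ h_j(x)=0\ (j\le q)\}.$$
We always assume that the $f_k$ and $g_i$ are locally Lipschitz on $\mathbb R^n$, the $h_j$ are $C^1$, and $C$ is closed. Put
$$\Delta(x,y)=\max_k\,[f_k(y)-f_k(x)].$$
A point $x\in\mathbb S$ is a *local isolated efficient solution*, written $x\in\operatorname{loc}\mathbb S^i(P)$, if there is $M>0$ with $\Delta(x,y)\ge M\|y-x\|$ for all $y\in\mathbb S$ near $x$. It is *locally properly efficient* if it is a local minimizer on $\mathbb S$ of $\langle\lambda,f\rangle$ for some $\lambda$ with positive components.

For locally Lipschitz $w$, let $w^+(x;v)=\limsup_{t\downarrow0}[w(x+tv)-w(x)]/t$. A closed set $A$ is an *upper semi-regular convexificator* of $w$ at $x$ if $w^+(x;\cdot)\le\sigma_A$. As in [1], we use only bounded ones, and only their convex hulls matter. So "convexificator" will mean a compact convex upper semi-regular convexificator.

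A *system* $\Sigma=(A_k,B_i)$ at $x\in\mathbb S$ is a choice of convexificators $A_k$ of $f_k$ and $B_i$ of $g_i$. Its set $\Lambda(x,\Sigma)$ of strong KKT multipliers consists of all $(\lambda,\mu,\gamma)$ with $\lambda_k>0$, $\sum_k\lambda_k=1$, $\mu_i\ge0$, $\mu_ig_i(x)=0$ and
$$0\in\sum_k\lambda_kA_k+\sum_i\mu_iB_i+\sum_j\gamma_j\nabla h_j(x)+N^c(C,x).\tag{2.1}$$
We call $\lambda$ the *weight* of the multiplier. We use two conditions on a system.

- **(MF)** The $\nabla h_j(x)$ are linearly independent, and some nonzero $v_0\in\operatorname{int}T^c(C,x)$ satisfies $\langle\nabla h_j(x),v_0\rangle=0$ for all $j$ and $\sigma_{B_i}(v_0)<0$ for all active $i$.
- **(CQ2)** For each $k$, (MF) holds with a vector $v_0$ that also satisfies $\sigma_{A_s}(v_0)<0$ for all $s\ne k$.

LEMMA 2.1 ([1, Theorem 3.13] with one objective). *Let $x$ be a local minimizer on $\mathbb S$ of a locally Lipschitz function with convexificator $A$ at $x$. If (MF) holds, there are $\mu_i\ge0$ with $\mu_ig_i(x)=0$ and $\gamma\in\mathbb R^q$ such that (2.1) holds with $A$ in place of $\sum_k\lambda_kA_k$.*

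LEMMA 2.2 (Brehm [4]). *A $1$-Lipschitz map from a finite subset of $\mathbb R^d$ to $\mathbb R^d$ has a $1$-Lipschitz extension to $\mathbb R^d$ that is piecewise isometric. That is, every compact polyhedron has a finite triangulation on each simplex of which the extension preserves distances.*

We also use the theorems of Kirszbraun, Rademacher, Egorov and Lusin, and Lebesgue's density theorem [8].

## 3. MAIN RESULTS

We begin with the size of the solution set.

LEMMA 3.1. *The set $\operatorname{loc}\mathbb S^i(P)$ is a countable union of compact sets $D$, each of which embeds bi-Lipschitzly in $\mathbb R^d$ and satisfies, for some $M>0$,*
$$\Delta(x,y)\ge M\|y-x\|\qquad(x\in D,\ y\in\mathbb S,\ \|y-x\|<M).\tag{3.1}$$

*Proof.* For each $M=1/j$, the points $x\in\mathbb S$ satisfying (3.1) form a closed set. These sets exhaust $\operatorname{loc}\mathbb S^i(P)$. Write each as a countable union of compact sets $D$ of diameter less than $M$.

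For $x,y\in D$, apply (3.1) in both orders. One component of $f(y)-f(x)$ is at least $M\|y-x\|$, and one is at most $-M\|y-x\|$. Hence $(f_1-f_p,\dots,f_d-f_p)$ is bi-Lipschitz on $D$. $\square$

LEMMA 3.2. *Let $\psi:\mathbb R^d\to\mathbb R^n$ be Lipschitz and $w:\mathbb R^n\to\mathbb R$ locally Lipschitz. For almost every $z$, the maps $\psi$ and $w\circ\psi$ are differentiable at $z$, and*
$$w^+(\psi(z);y+\psi'(z)a)=w^+(\psi(z);y)+(w\circ\psi)'(z)a\qquad(y\in\mathbb R^n,\ a\in\mathbb R^d).$$

*Proof.* Differentiability is Rademacher's theorem. Fix $y\in\mathbb Q^n$. The measurable functions
$$z\mapsto\sup_{0<t\le r}[w(\psi(z)+ty)-w(\psi(z))]/t$$
decrease to $\beta(z)=w^+(\psi(z);y)$ as $r\downarrow0$. By the theorems of Egorov and Lusin, almost every $z$ is a density point of a compact set on which the convergence is uniform and $\beta$ is continuous.

Given $a$, choose $z_t=z+ta+o(t)$ in that set. Then
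$$\begin{aligned}w(\psi(z)+ty+t\psi'(z)a)&=w(\psi(z_t)+ty)+o(t)\\&\le w(\psi(z_t))+t\beta(z)+o(t)\\&=w(\psi(z))+t(w\circ\psi)'(z)a+t\beta(z)+o(t).\end{aligned}$$
Outside one null set, this proves "$\le$" for all $a$ and all rational $y$, hence for all $y$ by continuity. Replacing $(y,a)$ by $(y+\psi'(z)a,-a)$ gives the reverse inequality. $\square$

In the next theorem, neither the exceptional set nor the weight depends on the convexificators.

THEOREM 3.3. *For $\mathcal H^{p-1}$-almost every $\bar x\in\operatorname{loc}\mathbb S^i(P)$ there are a subspace $V$ of dimension $p-1$, a constant $M>0$, and a vector $\bar\lambda$ with positive components of sum $1$, such that the following hold.*

(a) *As $y\to\bar x$ in $\mathbb S$,*
$$\langle\bar\lambda,f(y)-f(\bar x)\rangle\ge M\operatorname{dist}(y-\bar x,V)-o(\|y-\bar x\|).$$
*No other vector with sum $1$ makes the left side at least $-o(\|y-\bar x\|)$.*

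(b) *For every system $\Sigma$ at $\bar x$ satisfying (MF), the set $\Lambda(\bar x,\Sigma)$ is bounded and contains a multiplier with weight $\bar\lambda$.*

(c) *For every system $\Sigma=(A_k,B_i)$ at $\bar x$, the sets*
$$A_k'=\{\xi\in A_k:\langle\xi,\cdot\rangle=f_k^+(\bar x;\cdot)\text{ on }V\},\qquad B_i'=\{\xi\in B_i:\langle\xi,\cdot\rangle=g_i^+(\bar x;\cdot)\text{ on }V\}$$
*form a system $\Sigma'$. If $\Sigma$ satisfies (MF) and $C$ is Clarke regular at $\bar x$, then $\Sigma'$ satisfies (CQ2), and every element of $\Lambda(\bar x,\Sigma')$ has weight $\bar\lambda$.*

*Proof.* It suffices to treat one set $D$ from Lemma 3.1. Write $D=\psi(T)$, where $T\subset\mathbb R^d$ is compact and $\psi$ is Lipschitz on $\mathbb R^d$ and bi-Lipschitz on $T$. Since $\psi$ maps null sets to $\mathcal H^d$-null sets, we may assume that $\bar x=\psi(z)$, where $z$ is a density point of $T$ at which Lemma 3.2 holds for all $f_k$ and $g_i$.

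We have $\operatorname{dist}(z+a,T)=o(\|a\|)$. Hence $\psi'(z)$ is injective. Let $V$ be its range. For $v\in V$ there are points
$$x(v)=\bar x+v+o(\|v\|)\in D.$$
For $w=f_k$ or $g_i$, the function $w^+(\bar x;\cdot)$ is linear on $V$, and $w(x(v))=w(\bar x)+w^+(\bar x;v)+o(\|v\|)$. Moreover,
$$w^+(\bar x;y+v)=w^+(\bar x;y)+w^+(\bar x;v)\qquad(y\in\mathbb R^n,\ v\in V).\tag{3.2}$$
Since the points $x(\pm v)$ are feasible,
$$V\subset T^B(C,\bar x),\qquad\nabla h_j(\bar x)\perp V,\qquad g_i^+(\bar x;\cdot)=0\text{ on }V\text{ for active }i.\tag{3.3}$$

Define the linear map $J:V\to\mathbb R^p$ by $(Jv)_k=f_k^+(\bar x;v)$. By (3.1), $\max_k(Jv)_k\ge M\|v\|$. So $J$ is injective, and $J(V)$ is a hyperplane meeting $-\mathbb R^p_+$ only at $0$. Its normal has no zero component and no two components of opposite signs. Let $\bar\lambda$ be the normal with sum $1$.

(a) For $y\in\mathbb S$ near $\bar x$, put $s=\langle\bar\lambda,f(y)-f(\bar x)\rangle$. Then
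$$f(y)-f(\bar x)-s(1,\dots,1)=Jv$$
for some $v\in V$ with $\|v\|=O(\|y-\bar x\|)$. Thus every component of $f(y)-f(x(v))$ equals $s+o(\|y-\bar x\|)$. Applying (3.1) at the neighbouring solution $x(v)$ gives
$$s+o(\|y-\bar x\|)\ge M\|y-x(v)\|\ge M\operatorname{dist}(y-\bar x,V)-o(\|y-\bar x\|).$$
If another vector makes the left side of (a) at least $-o(\|y-\bar x\|)$, testing with $y=x(\pm v)$ shows that it is orthogonal to $J(V)$. This proves uniqueness.

(b) By (a), there is a bounded nondecreasing function $\varepsilon\ge0$ with $\varepsilon(0+)=0$ such that
$$\langle\bar\lambda,f(y)-f(\bar x)\rangle\ge-\|y-\bar x\|\,\varepsilon(\|y-\bar x\|)$$
for feasible $y$ near $\bar x$. So $\bar x$ is a local minimizer on $\mathbb S$ of
$$y\mapsto\langle\bar\lambda,f(y)\rangle+\int_0^{2\|y-\bar x\|}\varepsilon(t)\,dt.$$
The integral is Lipschitz in $y$ and is $o(\|y-\bar x\|)$. Hence $\sum_k\bar\lambda_kA_k$ is a convexificator of this function, and Lemma 2.1 gives the multiplier.

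For boundedness, take $v_0$ from (MF). There is $r>0$ with $\sigma_{B_i}(v_0)\le-r$ for active $i$ and $\langle\eta,v_0\rangle\le-r\|\eta\|$ for $\eta\in N^c(C,\bar x)$. If $\eta$ is the normal vector used in (2.1), pairing with $v_0$ gives
$$r\Big(\sum_i\mu_i+\|\eta\|\Big)\le\max_k\sigma_{A_k}(v_0).$$
Linear independence of the $\nabla h_j(\bar x)$ then bounds $\gamma$.

(c) Let $A$ be a convexificator of $w=f_k$ or $g_i$, and put
$$\sigma(y)=\inf_{v\in V}[\sigma_A(y+v)-w^+(\bar x;v)].$$
By (3.2), $w^+(\bar x;\cdot)\le\sigma\le\sigma_A$. So $\sigma$ is a finite sublinear function. A linear function $\langle\xi,\cdot\rangle$ lies below $\sigma$ exactly when $\xi\in A$ and $\langle\xi,\cdot\rangle=w^+(\bar x;\cdot)$ on $V$. Hence these $\xi$ form a nonempty compact convex set with support function $\sigma$. This shows that $\Sigma'$ is a system.

Now assume (MF) and Clarke regularity. By (3.3), $V\subset T^c(C,\bar x)$, and $B_i'\subset V^\perp$ for active $i$. Fix $k$. Since $\bar\lambda_k>0$, there is $v\in V$ with $(Jv)_s=-1$ for all $s\ne k$. For large $t$, the vector $v_0+tv$ satisfies (MF) for $\Sigma'$, and
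$$\sigma_{A_s'}(v_0+tv)=\sigma_{A_s'}(v_0)-t<0\qquad(s\ne k).$$
This is (CQ2). Finally, $N^c(C,\bar x)\subset V^\perp$. Pairing (2.1) for $\Sigma'$ with the vectors of $V$ gives $\lambda\perp J(V)$, so $\lambda=\bar\lambda$. $\square$

If such a point $\bar x$ is also locally properly efficient, then by (a) its normalized scalarizing vector is $\bar\lambda$.

The sets in (c) resemble the projection formula for Clarke subgradients of stratifiable functions [3]. For general Lipschitz functions, the usual subdifferentials are too large to replace them.

*Example 3.4.* In $\mathbb R^2$, let $w$ be the distance to the union of the $x_1$-axis and the points $(i2^{-j},\pm2^{-j})$, $i\in\mathbb Z$, $j\in\mathbb N$. Consider the unconstrained problem with
$$f_1=x_1+2w+4|x_2|,\qquad f_2=-x_1+2w+4|x_2|.$$
Every point $\bar x$ of the axis is isolated and properly efficient. No other point is locally efficient, since moving toward the axis decreases both objectives. As $w\le|x_2|$, the sets $\{\pm1\}\times[-6,6]$ form a system at $\bar x$. It satisfies (CQ2), and its only multiplier is $(\frac12,\frac12)$.

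The Michel-Penot subdifferential [15] has support function
$$f_k^\diamond(\bar x;v)=\sup_y\limsup_{t\downarrow0}\frac{f_k(\bar x+ty+tv)-f_k(\bar x+ty)}t.$$
Let $\|v\|\le\frac14$. Choose grid points $\bar x+2^{-j}y_j$ with $y_j\in[0,1]\times\{\pm1\}$, the sign agreeing with that of $v_2$. Then $w(\bar x+2^{-j}(y_j+v))=2^{-j}\|v\|$. Taking for $y$ a cluster point of $(y_j)$ gives
$$f_k^\diamond(\bar x;v)\ge-|v_1|+2\|v\|\ge0.$$
So both Michel-Penot subdifferentials contain $0$. For them, at every solution, (CQ2) fails and every positive weight is a multiplier. The same holds for the larger Clarke subdifferentials, which are the convex hulls of the Mordukhovich subdifferentials.

*Example 3.5.* The two restrictions in Theorem 3.3 are needed.

(i) *The exceptional set.* On $\mathbb R$, let $f=(x-|x|/2,\,-x-|x|/2)$. The origin is isolated efficient. For any $a,b\in[\frac12,\frac32]$, the pair $(\{a\},\{-b\})$ is a system there, with only multiplier $(b,a)/(a+b)$. No weight is common to all systems.

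(ii) *Clarke regularity.* Let $N\subset\mathbb R$ be compact, nowhere dense and of positive measure. Take $C=\{x_2\ge2\operatorname{dist}(x_1,N)\}$ and $f=(x_2+x_1,x_2-x_1)$. All points of $N\times\{0\}$ are isolated efficient, and there $T^c=\{v_2\ge2|v_1|\}$. So (MF) holds. Neither objective decreases along this cone, so no system satisfies (CQ2).

We now turn to the converse of Lemma 3.1. A *gauge* is a bounded $1$-Lipschitz function $\tau\ge0$ on a Euclidean space, and $U_\tau=\{\tau>0\}$. We use three simple facts.

- **(G1)** If a function $\rho$ on an open set $U$ is locally bounded below by positive constants, there is a gauge with $U_\tau=U$ and $\tau\le\rho$ on $U$. Extend $\rho$ by zero and take $\tau(x)=\min\{1,\inf_y[\rho(y)+\|x-y\|]\}$.
- **(G2)** If $w$ is $L$-Lipschitz, $\|\tilde w-w\|\le\tau$, and $\tilde w$ is locally $L$-Lipschitz on $U_\tau$, then $\tilde w$ is $L$-Lipschitz. Split a segment at its first and last points outside $U_\tau$.
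- **(G3)** Changing $f$ by at most a constant times $\operatorname{dist}(\cdot,Z)^2$ preserves isolated efficiency at the points of $Z$.

The next lemma is a special case of the relative Krat-Akopyan approximation theorem [16, Theorem 2.7]. We derive it from Lemma 2.2.

LEMMA 3.6. *Let $\Gamma:\mathbb R^d\to\mathbb R^d$ have Lipschitz constant less than $\ell$, and let $\rho$ be a gauge on $\mathbb R^d$. There is an $\ell$-Lipschitz map $G$ with $\|G-\Gamma\|\le\rho$ such that, for each $z\in U_\rho$ and all $z'$ near $z$,*
$$\|G(z')-G(z)\|=\ell\|z'-z\|.$$

*Proof.* We may assume $\ell=1$. Write $U_\rho$ as a locally finite union of compact polyhedra $Q_i$, with $Q_i\cap Q_j=\emptyset$ when $|i-j|\ge2$. Put $r_i=\min_{Q_i}\rho$. For odd $i$, choose a finite $r_i/2$-dense subset $N_i$ of $Q_i\setminus(Q_{i-1}\cup Q_{i+1})$.

For even $i$, apply Lemma 2.2 to $\Gamma$ on a fine net of $Q_i$. This gives a piecewise isometry $G_i$ with $\|G_i-\Gamma\|\le\delta_i$ on $Q_i$, where $\delta_i\le r_i$ is as small as we wish.

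For odd $i$, the compact sets $Q_{i-1},N_i,Q_{i+1}$ are disjoint. If $\delta_{i\pm1}$ are small, the map equal to $G_{i\pm1}$ on $Q_{i\pm1}$ and to $\Gamma$ on $N_i$ is therefore $1$-Lipschitz. Restrict it to $N_i$ and the vertices of the triangulations of $Q_{i\pm1}$, and let $G_i$ be an extension given by Lemma 2.2.

A $1$-Lipschitz map preserving the distances between the vertices of a simplex is affine on that simplex. Hence $G_i=G_{i\pm1}$ on $Q_{i\pm1}$. On the rest of $Q_i$ we have $\|G_i-\Gamma\|\le r_i$. Put $G=G_i$ on $Q_i$ and $G=\Gamma$ off $U_\rho$. The assertions follow from (G2) and local finiteness of the simplices. $\square$

Given a gauge $\tau$ on $\mathbb R^n$, fix a smooth locally finite partition of unity $(\chi_\nu)$ on $U_\tau$, with compact supports in $U_\tau$. For Borel sets $N_\nu\subset\mathbb R$ of finite Lebesgue measure $|N_\nu|$, put
$$r_\nu(s)=s-|N_\nu\cap(-\infty,s]|,\qquad R_\nu(x)=(r_\nu(x_1),\dots,r_\nu(x_n)).$$
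Define $\hat w=\sum_\nu\chi_\nu\,(w\circ R_\nu)$ on $U_\tau$, and $\hat w=w$ elsewhere.

LEMMA 3.7. *For every $\varepsilon>0$ there are $\delta_\nu>0$ with the following property. If $|N_\nu|\le\delta_\nu$ for all $\nu$ and $w$ is $L$-Lipschitz with $L\le1$, then $|\hat w-w|\le\tau$, the function $\hat w$ is $(L+\varepsilon)$-Lipschitz, and*
$$|\hat w(y)-\hat w(x)|\le L\sum_\nu\chi_\nu(x)\|R_\nu y-R_\nu x\|+\varepsilon\|y-x\|\qquad(x,y\in U_\tau).\tag{3.4}$$
*The same holds for the norm $\|\cdot\|_1$.*

*Proof.* Each $R_\nu$ is $1$-Lipschitz in both norms, and $|w\circ R_\nu-w|\le n\delta_\nu$. Choose $\delta_\nu$ so that $n\delta_\nu\le\tau$ on $\operatorname{supp}\chi_\nu$ and $\sum_\nu n\delta_\nu\operatorname{Lip}\chi_\nu\le\varepsilon$. Now use (G2) and the identity
$$\hat w(y)-\hat w(x)=\sum_\nu\chi_\nu(x)[w(R_\nu y)-w(R_\nu x)]+\sum_\nu[\chi_\nu(y)-\chi_\nu(x)][w(R_\nu y)-w(y)].\qquad\square$$

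We construct unconstrained problems from pairs $F=(\phi,u)$, in one of two ways.

If $p\le n$, fix $b_1,\dots,b_p\in\mathbb R^d$ whose convex hull contains the unit ball. Let $\mathcal A$ consist of the pairs $\phi:\mathbb R^n\to\mathbb R^d$, $u:\mathbb R^n\to\mathbb R$ with both Lipschitz constants less than $1$. Put $f_k=u+\langle b_k,\phi\rangle$, so that
$$\Delta(x,y)\ge u(y)-u(x)+\|\phi(y)-\phi(x)\|.\tag{3.5}$$

If $p>n$, let $\mathcal A$ consist of the pairs of real functions with Lipschitz constants less than $1$ for $\|\cdot\|_1$. Put
$$f_k=x_k\ \ (k<n),\qquad f_n=u+\phi-3\sum_{s<n}x_s,\qquad f_k=u-\phi-3\sum_{s<n}x_s\ \ (k>n).\tag{3.6}$$

In both cases, a point is *isolated for $F$* if it is a local isolated efficient solution of the resulting problem. We write $|\tilde F-F|=\max\{\|\tilde\phi-\phi\|,|\tilde u-u|\}$, pointwise.

LEMMA 3.8. *Let $p\le n$, $F=(\phi,u)\in\mathcal A$, and let $\tau$ be a gauge. Let $D\subset\mathbb R^n$ be compact, and let $\Pi:D\to\mathbb R^d$ be a bi-Lipschitz embedding that is locally $1$-Lipschitz on $X=D\cap U_\tau$. Suppose that $\phi$, $u$, $\phi\circ\Pi^{-1}$ and $u\circ\Pi^{-1}$ are $L$-Lipschitz, where $0<L<1$. Then there is a pair $\tilde F$ with Lipschitz constants at most $L^{1/3}$ and $|\tilde F-F|\le\tau$, for which every point of $X$ is isolated.*

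*Proof.* Put $\ell=L^{1/2}$, $\kappa=L^{1/3}$ and $\varepsilon=(\ell-L)/10$. By (G1), we may decrease $\tau$ without changing $U_\tau$ so that $\|\Pi x-\Pi x'\|\le\|x-x'\|$ whenever $x,x'\in X$ and $\|x-x'\|<\tau(x)$.

Let $\Gamma$ be an $L$-Lipschitz extension of $\phi\circ\Pi^{-1}$ to $\mathbb R^d$. Choose a gauge $\rho$ with $U_\rho=\mathbb R^d\setminus\Pi(D\setminus X)$ and $\rho\circ\Pi\le\varepsilon\tau$ on $D$. Take $G$ from Lemma 3.6. Define $\tilde\phi=G\circ\Pi$ on $X$, and $\tilde\phi=\phi$ on
$$Y=\{y:\|y-x\|\ge\tau(x)/10\text{ for all }x\in X\}.$$

This map is $\ell$-Lipschitz on $X\cup Y$. For $x,x'\in X$ with $\|x-x'\|<\max\{\tau(x),\tau(x')\}$, this follows from the choice of $\tau$. For any other two points, the errors $\|\tilde\phi-\phi\|$ at the two points sum to at most $10\varepsilon$ times their distance.

Extend $\tilde\phi$ to $\mathbb R^n$ with the same constant. If $y\notin Y$, choose $x\in X$ with $\|y-x\|<\tau(x)/10$. Then
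$$\|\tilde\phi(y)-\phi(y)\|\le\varepsilon\tau(x)+2\|y-x\|\le\tfrac3{10}\tau(x)\le\tau(y).$$

Next put
$$u^*(y)=\min_{x'\in D}[u(x')+\kappa\|y-x'\|],\qquad\tilde u=\min\{u^*,u+\varepsilon\tau\}.$$
We have $u^*\ge u$, with equality on $D$. So $\tilde u$ is $\kappa$-Lipschitz, $|\tilde u-u|\le\tau$, and $\tilde u=u^*$ near $X$.

Fix $x\in X$. Let $y$ be near $x$, and let $x'$ attain the minimum in $u^*(y)$. Comparison with $x$ gives $(\kappa-L)\|x'-x\|\le2\kappa\|y-x\|$. Thus $x'\in X$ is near $x$, and $\|\tilde\phi(x')-\tilde\phi(x)\|=\ell\|\Pi x'-\Pi x\|$. For $\theta\in(\ell,\kappa)$ we obtain
$$\begin{aligned}\tilde u(y)-\tilde u(x)+\|\tilde\phi(y)-\tilde\phi(x)\|&\ge u(x')-u(x)+\kappa\|y-x'\|+\theta\big(\|\tilde\phi(x')-\tilde\phi(x)\|-\|y-x'\|\big)\\&\ge(\theta\ell-L)\|\Pi x'-\Pi x\|+(\kappa-\theta)\|y-x'\|.\end{aligned}$$
Both coefficients are positive and $\Pi$ is bi-Lipschitz. So the last expression is at least a positive multiple of $\|y-x\|$, and (3.5) completes the proof. $\square$

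The next lemma shows that isolated efficiency can be both created and weakened without leaving $\mathcal A$.

LEMMA 3.9. *Let $F\in\mathcal A$ and let $\tau$ be a gauge.*

(A) *Let $D\subset\mathbb R^n$ be compact. Suppose that $p>n$, or that $D$ lies in an embedded $d$-dimensional $C^1$ submanifold, or that $d=1$ and $D$ embeds bi-Lipschitzly in $\mathbb R$. Then there is $\tilde F\in\mathcal A$ with $|\tilde F-F|\le\tau$ for which every point of $D\cap U_\tau$ is isolated.*

(B) *For every $\alpha>0$ there is $\tilde F\in\mathcal A$ with $|\tilde F-F|\le\tau$ whose objectives satisfy*
$$\liminf_{y\to x}\frac{\Delta(x,y)}{\|y-x\|}<\alpha\qquad(x\in U_\tau).$$

*Proof.* Let $L\in(0,1)$ bound the Lipschitz constants of $F$.

*Step 1: (B) for $p\le n$.* In the proof of Lemma 3.7, replace the functions $w\circ R_\nu$ by sufficiently close mollifications of $w$, for $w=\phi,u$. This gives $\tilde F\in\mathcal A$ within $\tau$ of $F$ and smooth on $U_\tau$. Since $d<n$, at each $x\in U_\tau$ there is $v\ne0$ with $\tilde\phi'(x)v=0$ and $\tilde u'(x)v\le0$. So the lower limit is at most $0$.

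*Step 2: (A) for $p\le n$ and $D$ in a submanifold.* Put $L_0=L$ and $L_c=L_{c-1}^{1/6}$ for $1\le c\le2^n$, and let $\beta=L_{2^n}^{-1/2}>1$. Choose a grid of closed cubes so fine that, on the part of $D$ in each cube, orthogonal projection $\pi$ onto a suitable tangent space satisfies $\|x-x'\|\le\beta\|\pi x-\pi x'\|$.

Divide the cubes by parity into $2^n$ classes of pairwise disjoint cubes, and let $D^c$ be the part of $D$ in class $c$. Identify the tangent spaces isometrically with $\mathbb R^d$ and translate the finitely many images far apart. This gives a bi-Lipschitz, locally $1$-Lipschitz embedding of $D^c$ with $\beta$-Lipschitz inverse.

Apply Lemma 3.8 to $D^1,D^2,\dots$ in turn. At stage $c$ it applies with constant $L_{c-1}^{1/2}\ge\beta L_{c-1}$, and it yields constants at most $L_c$. With $Z=\bigcup_{s<c}D^s$, use at that stage a gauge that is positive exactly on $U_\tau\setminus Z$ and is at most $\min\{2^{-n}\tau,\operatorname{dist}(\cdot,Z)^2\}$. By (G3), the points treated earlier remain isolated.

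*Step 3: (A) for $p=2\le n$.* A single point is covered by Step 2. Otherwise, parametrize $D$ bi-Lipschitzly by a compact subset of $\mathbb R$, interpolate linearly across the gaps, and pass to arc length. We get a unit-speed Lipschitz curve $\psi$ on a compact interval, a compact set $T$ with $\psi(T)=D$, and $\eta\in(0,1]$ such that
$$\|\psi(t')-\psi(t)\|\ge\eta|t'-t|\qquad(t,t'\in T).$$
Choose $\varepsilon>0$ with $L+\varepsilon<1-\varepsilon$, and take $\delta_\nu$ from Lemma 3.7 for the error $\varepsilon\eta$.

The compact sets $W_\nu=\psi^{-1}(\operatorname{supp}\chi_\nu)$ form a locally finite cover of $W=\psi^{-1}(U_\tau)$. By Egorov's theorem there are compact $H_\nu\subset W_\nu$ with $|W_\nu\setminus H_\nu|\le\delta_\nu/n$ such that $\|\psi'\|=1$ on $H_\nu$ and
$$\psi(s)-\psi(t)=(s-t)\psi'(t)+o(|s-t|)\quad\text{uniformly for }t\in H_\nu.\tag{3.7}$$
Put $H=\bigcup_\nu H_\nu$ and $N_\nu=\bigcup_{i=1}^n\psi_i(W_\nu\setminus H_\nu)$. Then $|N_\nu|\le\delta_\nu$.

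The set $r_\nu(N_\nu)$ is null, and a real Lipschitz function has derivative zero almost everywhere on the preimage of a null set. So $(R_\nu\circ\psi)'=0$ almost everywhere on $W_\nu\setminus H$. By (3.4), for $w=\phi,u$,
$$|(\hat w\circ\psi)'|\le\varepsilon\eta\quad\text{almost everywhere on }W\setminus H.$$

Let $\zeta$ be a primitive of the function equal to $\eta$ on $W\setminus H$ and to $1$ elsewhere. Define $\Pi(\psi(t))=(1-\varepsilon)\zeta(t)$ for $t\in T$. This map is bi-Lipschitz on $D$. Since $|(\hat w\circ\psi)'|\le(L+\varepsilon)\zeta'$ almost everywhere, $\hat w\circ\Pi^{-1}$ has Lipschitz constant at most $(L+\varepsilon)/(1-\varepsilon)<1$.

Let $t<t'$ in $T$ be sufficiently close to a given point of $T\cap W$. If $[t,t']$ meets $H$, then (3.7) and local finiteness give
$$\|\psi(t')-\psi(t)\|\ge(1-\varepsilon)(t'-t)\ge(1-\varepsilon)(\zeta(t')-\zeta(t)).$$
Otherwise $\zeta(t')-\zeta(t)=\eta(t'-t)\le\|\psi(t')-\psi(t)\|$. Thus $\Pi$ is locally $1$-Lipschitz on $D\cap U_\tau$, and Lemma 3.8 applies to $(\hat\phi,\hat u)$. The total change is at most $2\tau$, so we start with $\tau/2$.

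*Step 4: (A) and (B) for $p>n$.* Fix $\ell\in(L,1)$ and $0<\varepsilon\le(\ell-L)/7$, with $\varepsilon<\alpha$ in case (B). Choose a locally finite set of points $z_i$ in $U_\tau$ such that every $x\in U_\tau$ satisfies $\|x-z_i\|_1\le\varepsilon\tau(x)$ for some $i$. For $w=\phi$ or $u$ and numbers $0\le s_i\le\varepsilon\tau(z_i)$, put
$$w_i(x)=w(z_i)+\ell\min_{|t|\le s_i}\|x-z_i-te_n\|_1,$$
where $e_n$ is the last coordinate vector. Let $w^\sharp=\inf_iw_i$ on $U_\tau$ and $w^\sharp=w$ elsewhere. On $U_\tau$,
$$w^\sharp\le w+2\varepsilon\tau,\qquad w_i(x)\ge w(x)+6\varepsilon\|x-z_i\|_1-\varepsilon\tau(x).$$
So $|w^\sharp-w|\le\tau$, and only indices with $\|x-z_i\|_1\le\tau(x)/2$ matter at $x$. The infimum is therefore locally a finite minimum, and $w^\sharp$ is $\ell$-Lipschitz for $\|\cdot\|_1$ by (G2).

For (A), take $s_i=0$ and $\tilde F=(\phi^\sharp,u)$. Along lines parallel to $e_n$ in $U_\tau$, the function $\phi^\sharp$ is piecewise affine with slopes $\pm\ell$. Let $x\in U_\tau$, and let $y-x=(a,t)\in\mathbb R^{n-1}\times\mathbb R$ be small. Writing $\Delta=\Delta(x,y)$, formula (3.6) gives $a_s\le\Delta$ and
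$$\Delta\ge(\ell-L)|t|-2\|a\|_1-3\sum_sa_s=(\ell-L)|t|+\|a\|_1-6\sum_s\max\{a_s,0\}.$$
Hence $6n\max\{\Delta,0\}\ge(\ell-L)|t|+\|a\|_1$, and $x$ is isolated.

For (B), let $I_i=[(z_i)_n-s_i,(z_i)_n+s_i]$. Let $N_\nu$ be the union of those $I_i$ for which $\|x-z_i\|_1\le\tau(x)/2$ at some $x\in\operatorname{supp}\chi_\nu$. Each $\nu$ involves finitely many $i$, and each $i$ finitely many $\nu$. So we can choose all $s_i>0$ with $|N_\nu|\le\delta_\nu$, as required in Lemma 3.7. Take $\tilde F=(\hat\phi,u^\sharp)$.

Given $x\in U_\tau$, choose $i$ with $u^\sharp(x)=u_i(x)$, and change only $x_n$, by a small amount $t$, to obtain $y$.

- If $x_n\notin I_i$, move toward $I_i$. Then $u^\sharp$ drops by at least $\ell|t|$, while $\hat\phi$ changes by at most $\ell|t|$. So $\Delta(x,y)\le0$.
- If $x_n\in I_i$, move within $I_i$. Then $u^\sharp$ does not increase, and $R_\nu y=R_\nu x$ whenever $\chi_\nu(x)>0$. By (3.4), $\Delta(x,y)\le\varepsilon|t|$. $\square$

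THEOREM 3.10. *Let $p\ge2$ and $E\subset\mathbb R^n$. Consider the condition*

(R) *$E$ is a countable union of compact sets, each of which embeds bi-Lipschitzly in $\mathbb R^{p-1}$.*

*Every set $\operatorname{loc}\mathbb S^i(P)$ satisfies (R). Conversely, suppose that $E$ satisfies (R) and that one of the following holds:*

1. *$p=2$;*
2. *$p>n$, in which case (R) says that $E$ is an $F_\sigma$ set;*
3. *$E$ is covered by countably many embedded $C^1$ submanifolds of dimension $p-1$.*

*Then $E=\operatorname{loc}\mathbb S^i(P)$ for an unconstrained problem with a globally Lipschitz map $f:\mathbb R^n\to\mathbb R^p$.*

*Proof.* Necessity is Lemma 3.1. If $E=\emptyset$, take $f=0$. Otherwise write $E=\bigcup_{j\ge1}D_j$ with nonempty compact sets to which Lemma 3.9(A) applies. Put $Z_j=D_1\cup\dots\cup D_j$ and $U_j=\mathbb R^n\setminus Z_j$.

Starting from $F_0=0$ and $\tau_0\equiv1$, we construct $F_j\in\mathcal A$ and gauges $\tau_j$ with $U_{\tau_j}=U_j$ such that:

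(i) $|F_j-F_{j-1}|\le\tau_{j-1}/2$ and $\tau_j\le\min\{\tau_{j-1}/2,\operatorname{dist}(\cdot,Z_j)^2\}$;

(ii) every point of $Z_j$ is isolated for $F_j$;

(iii) if $|F-F_j|\le\tau_j$ and $x\in U_j$, there is $y$ with $0<\|y-x\|<1/j$ for which the objectives of $F$ satisfy $\Delta(x,y)<\|y-x\|/j$.

To obtain $F_j$, first apply (A) to $F_{j-1}$ and $D_j$ with gauge $\tau_{j-1}/4$. Then apply (B) with $\alpha=1/j$ and a gauge that is positive exactly on $U_j$ and is at most $\min\{\tau_{j-1}/4,\operatorname{dist}(\cdot,Z_j)^2\}$. Property (ii) follows from (G3).

By (B), each $x\in U_j$ has a point $y_x$ as in (iii) for $F_j$, with $\|y_x-x\|<\operatorname{dist}(x,Z_j)/2$. The inequalities are strict. So there are a neighbourhood $O_x$ and $\varepsilon_x>0$ such that the same $y_x$ serves for every $x'\in O_x$ and every $F$ within $\varepsilon_x$ of $F_j$ at $x'$ and at $y_x$.

Write $U_j$ as a locally finite union of compact sets, and cover each by finitely many $O_x$ with $x$ in that set. The corresponding points $y_x$ form a locally finite family in $U_j$. Hence (G1) provides $\tau_j$ satisfying (i) and (iii).

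By (i), the pairs $F_j$ converge uniformly to a pair $F$ with Lipschitz constants at most $1$, and $|F-F_j|\le\tau_j$ for all $j$. By (ii) and (G3), every point of $E$ is isolated for $F$. A point outside $E$ lies in every $U_j$, so by (iii) it is not isolated for $F$. $\square$

COROLLARY 3.11. *Let $2\le p\le n+1$. An $\mathcal H^{p-1}$-measurable set $E\subset\mathbb R^n$ agrees up to an $\mathcal H^{p-1}$-null set with some $\operatorname{loc}\mathbb S^i(P)$ if and only if, up to such a null set, it is covered by countably many Lipschitz images of $\mathbb R^{p-1}$.*

*Proof.* Necessity follows from Lemma 3.1. Conversely, $E$ is covered up to a null set by countably many $C^1$ submanifolds of dimension $p-1$ [8, 3.2.29]. By inner regularity, $E$ has an $F_\sigma$ subset of full measure inside their union. Apply Theorem 3.10 to this subset. $\square$

*Example 3.12.* Let $n\ge2$, and let $E$ be the union of all lines through two points of $\mathbb Q^n$. By Theorem 3.10, this dense set is exactly the set of local isolated efficient solutions of an unconstrained problem with two Lipschitz objectives. By Theorem 3.3, at almost every point of each line, (CQ2) holds for suitable convexificators, and exactly one strong multiplier is common to all systems.

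*Remark 3.13.* For $3\le p\le n$ we have not decided whether (R) alone is sufficient. In this range, Corollary 3.11 gives the characterization only up to null sets.
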